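\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Wk}{\mathcal{W}}
\newcommand{\Pe}{\mathrm{Pe}_h}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title{Quasilinear Gaussian Likelihood Computation for Viscous Transport and Wave Models on Periodic Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A physics-based covariance model describes a Gaussian field as the solution of a discretized differential equation with a random source. When transport dominates diffusion, the off-diagonal ranks on which hierarchical matrix methods rely can grow polynomially with the grid size. We show that the likelihood can still be computed in quasilinear time. We give a randomized algorithm that returns the log-likelihood, the scores, the expected Fisher information, and all kriging means and variances to accuracy $\epsilon$ in $N\,\mathrm{polylog}(N/\epsilon)$ exact arithmetic operations. Here $N$ is the size of the space or space-time grid. The algorithm covers time-dependent symmetric hyperbolic systems with viscosity in two space dimensions. It also covers stationary advection-diffusion-reaction equations in two and three dimensions with nondegenerate stagnation points. We assume a periodic finite difference grid, smooth variable coefficients, a Mat\'ern-type source of integer order, a fixed number of parameters, polynomially bounded data and conditioning, and a bounded mesh P\'eclet number. The P\'eclet number of the equation may thus grow like the inverse mesh size. The noisy observations may be taken at any set of grid nodes. The method adds fictitious observations at random nodes, which screen long-range dependence, and then removes them one length scale at a time.
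\end{abstract}

\noindent\textbf{Key words.} Gaussian process, maximum likelihood estimation, advection-diffusion, Kalman smoothing, log-determinant, fast algorithms.

\smallskip
\noindent\textbf{AMS subject classifications.} 62M30, 62M20, 65F40, 65F50, 68W20

\section{Introduction}\label{sec:intro}

A natural way to obtain a covariance model for a geophysical field is to drive its governing equation with a random source \cite{ConA,LRL}. In the atmosphere and the ocean that equation is usually dominated by advection or wave propagation \cite{SKS,Clarotto}. Fitting such a model by maximum likelihood requires a log-determinant and a linear solve. Uncertainty quantification requires, in addition, the Fisher information and the kriging variances.

Chen and Anitescu \cite{CA} proposed to obtain the likelihood, the scores and the information from a hierarchical off-diagonal low-rank (HODLR) approximation of the covariance, building on \cite{GAS}; see also \cite{MDHY}. Their example of a fully implicit covariance is an advection-diffusion-reaction equation with very small diffusivity and a Mat\'ern source. Their cost is quasilinear when the off-diagonal rank is held fixed, and their experiments show the accuracy deteriorating as the problem grows. This leaves open whether the likelihood of a transport-dominated model can be computed in quasilinear time \emph{to a prescribed accuracy}.

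The available methods do not answer this question. Spectral Kalman filtering is quasilinear for constant coefficients and completely observed grids \cite{SKS}. With variable coefficients or missing data, the Kalman smoother on an $M\times M$ grid with $T$ time steps takes $O(TM^6)$ operations. Nested dissection with selected inversion \cite{George,ET} takes $O(N^{3/2})$ operations on a square grid with $N$ nodes and $O(N^2)$ on a cubic space or space-time grid. Stochastic trace estimators \cite{SCA} need a good preconditioner, and their cost is polynomial in the inverse accuracy. Directed Laplacian solvers \cite{Cohen} invert monotone scalar discretizations of the equation in almost linear time, but they do not provide the likelihood.

For uniformly elliptic equations much more is known, through hierarchical matrices \cite{BH} and through sparse Cholesky factorizations \cite{SSO,SO} based on the screening effect \cite{Stein}. The constants in these results depend on the ellipticity. Sch\"afer and Owhadi \cite[Remark 2.2]{SO} conjecture an extension of their results to advection-diffusion with \emph{bounded} P\'eclet number. The closest work for large P\'eclet numbers is that of Saunier et al.\ \cite{Saunier}, who prove robust hierarchical approximability of the inverse finite element matrix using clusters aligned with the flow. That result concerns the forward operator. The likelihood also involves its adjoint, a correlated source and an arbitrary observation pattern. Moreover, a wave system has no single direction with which to align the clusters.

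In this work we give what is, to our knowledge, the first quasilinear likelihood algorithm with guaranteed accuracy for transport-dominated models with variable coefficients and arbitrary missing data. Our contributions are (a) a general algorithm for the determinant and selected inverse of a sparse matrix that does not need small off-diagonal ranks, (b) estimates showing that it applies to viscous transport and wave models, uniformly in the observation pattern, and (c) the resulting bound for the likelihood, scores and Fisher information. Theorem~\ref{thm:main} states the result. Its main restrictions are a periodic grid, smooth coefficients, a source of integer order and observations at grid nodes. The bound is quasilinear when the diffusivity is at least of the order of the mesh size, the conditioning is polynomial and, in the stationary case, the stagnation points are nondegenerate.

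The idea is as follows. On a grid of dimension $D$, counting time, we pretend to observe the source and the state at a random set of nodes of density about $\ell^{-2D/3}$. We show that this makes the conditional covariance negligible at distances much larger than $\ell$. A cube of side $\ell$ contains about $\ell^{D/3}$ of these nodes, so dense linear algebra on them costs about the volume of the cube. Passing from $\ell$ to $2\ell$ therefore has quasilinear total cost.

Several ingredients are borrowed. Sampling by leverage scores is used as in \cite{SS}, and sampling along a chain of decreasing regularizations appears in \cite{KLMMS}. The decay estimate uses the conjugation argument of Combes and Thomas \cite{CT}. Screening as a route to fast determinants is central to \cite{SSO}, and the accounting of cubic costs over cells is that of skeletonization \cite{HY}.

Section~\ref{sec:model} defines the models and states the theorem. Section~\ref{sec:alg} develops the general algorithm, and Section~\ref{sec:pde} verifies its hypotheses. Section~\ref{sec:like} derives the statistical quantities, and Section~\ref{sec:disc} discusses the scope of the result. The appendices contain an example of rank growth and one estimate for the stationary case.

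\section{Transport-based Covariance Models and Maximum Likelihood Estimation}\label{sec:model}

\subsection{Transport-based Covariance Models}

We consider a field $u$ with $q$ components on the $d$-dimensional unit torus, governed by
\begin{equation}\label{eq:pde}
\frac{\partial u}{\partial t}+\sum_{j=1}^dA_j\frac{\partial u}{\partial x_j}-\kappa\sum_{i,j=1}^d\frac{\partial}{\partial x_i}\Big(a_{ij}\frac{\partial u}{\partial x_j}\Big)+cu=\text{source}.
\end{equation}
Let $M\ge8$ and $h=1/M$. We treat two cases.
\begin{itemize}
\item \emph{Time-dependent case.} Here $d=2$, the time step is $h$, and the initial state is zero. The grid is $\X=\{1,\dots,T\}\times(\mathbb Z/M\mathbb Z)^2$, and we put $D=3$.
\item \emph{Stationary case.} Here $d\in\{2,3\}$, the time derivative is absent, and $A_j=v_jI$ for a velocity field $v$. The grid is $\X=(\mathbb Z/M\mathbb Z)^d$, and we put $D=d$.
\end{itemize}
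The first case includes tracer transport by unsteady flows, as well as linearized acoustics and shallow water equations in symmetric form with viscosity. We write $N=|\X|$ and measure distances on $\X$ in grid units, in the maximum norm.

Let $\tau_ju(x)=u(x+e_j)$, $\partial_j=\tau_j-I$ and $\delta_j=(\tau_j-\tau_j^{-1})/2$. Let $\partial_0u(t)=u(t)-u(t-1)$ with $u(0)=0$, and set $\partial_0=0$ in the stationary case. The symbols $\nabla$, $\nabla^2$ and $\partial^\beta$ always refer to spatial forward differences. After multiplication by $h$, the backward Euler and centered difference discretization of \eqref{eq:pde} is $Lu=z$, where
\begin{equation}\label{eq:L}
L=\partial_0+\sum_jA_j\delta_j+k\sum_{i,j}\partial_i^Ta_{ij}\partial_j+hc,\qquad k=\kappa/h.
\end{equation}
Fix an integer $s\ge0$ and a constant $\Gamma\ge1$. We make four assumptions.
\begin{itemize}
\item[(A1)] The $q\times q$ coefficients $A_j,a_{ij},c$ and their spatial derivatives up to order $s+1$ are bounded by $\Gamma$. The $A_j$ are symmetric, $\sum_{i,j}\xi_i^Ta_{ij}\xi_j\ge\Gamma^{-1}\sum_i|\xi_i|^2$ for all $\xi_i\in\R^q$, and $0<\kappa\le\Gamma$.
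\item[(A2)] The source is $z\sim\mathcal N(0,\sigma^2Q_z^{-1})$ with $Q_z=\mathcal D^TW\mathcal D$ and $\mathcal Dz=(h^{s-|\beta|}\partial^\beta z)_{|\beta|\le s}$. The matrix $W$ is block diagonal with one block per node, and $\Gamma^{-1}I\preceq W\preceq\Gamma I$.
\item[(A3)] We observe $y=\Phi u+e\in\R^n$ with $n\le\Gamma N$. Each row of $\Phi$ involves the components of $u$ at a single node. The noise $e\sim\mathcal N(0,\Sigma)$ is independent of $z$, and $\Sigma$ is diagonal.
\item[(A4)] A known number $\Xi\ge N$ bounds $\|L^{-1}\|$, $\|\Phi\|$, $\|\Sigma^{\pm1}\|$, $\sigma^{\pm1}$ and $\|y\|$.
\end{itemize}

By the multinomial theorem, (A2) includes the Mat\'ern precision $Q_z=(h^2/l^2+\sum_j\partial_j^T\partial_j)^s$ with fixed range $l$ and smoothness $\nu=s-d/2$ \cite{LRL}. The source in \cite{CA} has $s=d=2$. In the time-dependent case the source is independent across time steps, and no regularity in time is required of the coefficients. If the symmetric part of $c$ exceeds a constant depending on $\Gamma$, then $\langle Lw,w\rangle\ge h\|w\|^2$, so $\|L^{-1}\|\le M$ for every $T$.

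\subsection{Maximum Likelihood Estimation and the Main Result}

The covariance of the data is
\[
K=\Sigma+\sigma^2\Phi Q^{-1}\Phi^T,\qquad Q=L^TQ_zL.
\]
If the model depends on $\theta\in\R^p$, the log-likelihood, the scores and the expected Fisher information are
\[
\mathcal L=-\frac n2\log2\pi-\frac12\log\det K-\frac12y^TK^{-1}y,\qquad
\frac{\partial\mathcal L}{\partial\theta_i},\qquad
\mathcal I_{ij}=\frac12\tr\Big(K^{-1}\frac{\partial K}{\partial\theta_i}K^{-1}\frac{\partial K}{\partial\theta_j}\Big).
\]
Define the mesh P\'eclet number $\Pe=\max(1,h/\kappa)$ and the work measure
\[
\Wk=\begin{cases}\Pe^6\,N&\text{in the time-dependent case},\\[2pt]
\Pe^6\sum_{x\in\X}(|v(x)|+\kappa+h)^{-d}&\text{in the stationary case}.\end{cases}
\]
We count exact arithmetic operations, square roots, comparisons, uniform random draws and evaluations of a coefficient at a node as one operation each.

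\begin{theorem}\label{thm:main}
Assume (A1)--(A4), and let $0<\epsilon<1$. There is a randomized algorithm with the following properties, which hold with probability at least $1-\epsilon$.
\begin{itemize}
\item[(i)] It computes $\mathcal L$, and the conditional mean and variance given $y$ of every component of $u$ at every node, each with absolute error at most $\epsilon$, in
\[
C\,\Wk\,\log^{c_0}(\Xi/\epsilon)
\]
operations. The exponent $c_0$ is absolute, and $C$ depends only on $\Gamma,s,q$.
\item[(ii)] Suppose that $L,Q_z,\sigma,\Sigma$ depend on $p\le\Xi$ parameters. Suppose that on the ball of radius $1/\Xi$ about $\theta$, (A1)--(A4) hold and their parameter derivatives up to order three have norm at most $\Xi$. Then it computes all scores and all entries of $\mathcal I(\theta)$ with absolute error at most $\epsilon$. The cost is $O(p^2)$ times the bound in (i), with $\Wk$ maximized over the ball.
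\end{itemize}
\end{theorem}

Suppose that $\kappa\ge h/\Gamma$, as is always the case after artificial viscosity of order $h$ is added. Then $\Wk=O(N)$ in the time-dependent case. In the stationary case, suppose also that $|v|$ is at least a constant times the distance to a fixed finite subset of the torus. This holds when all zeros of $v$ are nondegenerate. Summing over dyadic shells gives $\Wk=O(N\log N)$. In both cases the cost is $N\,\mathrm{polylog}(N/\epsilon)$ when $\Xi$ is polynomial in $N$, uniformly over $h/\Gamma\le\kappa\le\Gamma$.

\section{Fictitious Observations for Sparse Precision Matrices}\label{sec:alg}

This section is purely algebraic. Every row and column of every matrix is attached to a node of $\X$. A matrix has \emph{range} $\rho$ if its entries vanish between nodes at distance greater than $\rho$. The scale $\ell$ runs over $1,2,4,\dots,\ell_*$, where $M/2<\ell_*\le M$.

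\subsection{Screening Chains}

Let $P\succ0$ be the precision matrix of a Gaussian vector $u$. Observing $Bu$ with independent errors of precision $\Lambda_\ell$ changes the precision to
\[
P_\ell=P+B^T\Lambda_\ell B.
\]
The normalized conditional covariance of the observed quantities is
\[
Y_\ell=\Lambda_\ell^{1/2}BP_\ell^{-1}B^T\Lambda_\ell^{1/2}.
\]

\begin{definition}\label{def:chain}
A matrix $B$ and positive diagonal matrices $\Lambda_\ell$ form a \emph{screening chain} for $P$, with constant $C_0$ and weights $\omega_i\ge1$, if the following hold.
\begin{itemize}
\item[(S1)] $P$ and $B$ have range $C_0$ and at most $C_0$ rows and columns per node. A matrix $\Delta$ of range $0$ is known with $C_0^{-1}\Delta\preceq P_1\preceq C_0\Delta$.
\item[(S2)] $C_0^{-1}\Lambda_\ell\preceq\Lambda_{2\ell}\preceq\frac14\Lambda_\ell$ for $\ell<\ell_*$.
\item[(S3)] $|Y_\ell(i,i')|\le C_0\exp(-\dist(i,i')/(C_0\ell))$.
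\item[(S4)] $Y_\ell(i,i)\le\omega_i\,\ell^{-2D/3}$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:alg}
Suppose that a screening chain for $P$ is given, that $\Xi\ge N$, and that $\|P^{-1}\|$ and $\|\Lambda_1^{1/2}B\|$ are at most $\Xi^{C_0}$. Put $\Wk_0=N+\sum_i\omega_i^3$. With probability at least $1-\epsilon$, one can compute $\log\det P$ and all diagonal entries of $P^{-1}$ with error at most $\epsilon$, and $P^{-1}g$ for a given vector $g$ with error at most $\epsilon\|g\|$, in $C\Wk_0\log^{c_1}(\Xi/\epsilon)$ operations. Here $c_1$ is absolute and $C$ depends only on $C_0$.
\end{theorem}

The rest of this section proves the theorem. Set $\gamma=C_*\log(\Xi/\epsilon)$. The constants $C$ below depend only on $C_0$, and $C_*$ is chosen large at the end.

\subsection{Randomized Construction of the Observations}

Draw one uniform variable $\zeta_i\in[0,1]$ for each row of $B$, independently, and set
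\[
\pi_\ell(i)=\min(1,\gamma\omega_i\ell^{-2D/3}),\qquad S_\ell=\{i:\zeta_i\le\pi_\ell(i)\}.
\]
Let $\Theta_\ell$ be diagonal with entries $1/\pi_\ell(i)$ on $S_\ell$ and zero elsewhere. Define
\[
F_\ell=\text{the rows of }(\Theta_\ell\Lambda_\ell)^{1/2}B\text{ in }S_\ell,\qquad
\tilde P_\ell=P+F_\ell^TF_\ell,\qquad X_\ell=F_\ell\tilde P_\ell^{-1}F_\ell^T.
\]
Then $\tilde P_1=P_1$ and $0\preceq X_\ell\preceq I$. The sets $S_\ell$ decrease with $\ell$. Since $D\le3$, we have $\pi_{2\ell}\ge\pi_\ell/4$, so (S2) gives
\begin{equation}\label{eq:mono}
\Theta_{2\ell}\Lambda_{2\ell}\preceq\Theta_\ell\Lambda_\ell.
\end{equation}
Partition $\X$ into cubic cells of side $\ell$, shortening the last cell along each axis if necessary. Let $m_{\mathcal C}$ be the number of elements of $S_\ell$ in the cell $\mathcal C$.

\begin{lemma}\label{lem:sample}
With probability at least $1-\epsilon$, for every $\ell$,
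\begin{equation}\label{eq:good}
\tfrac12P_\ell\preceq\tilde P_\ell\preceq\tfrac32P_\ell,\qquad\sum_{\mathcal C}m_{\mathcal C}^3\le C\gamma^3\Wk_0.
\end{equation}
\end{lemma}

\begin{proof}
Let $f_i^T$ be the rows of $\Lambda_\ell^{1/2}BP_\ell^{-1/2}$. Then $\sum_if_if_i^T\preceq I$, $|f_i|^2=Y_\ell(i,i)$, and
\[
P_\ell^{-1/2}\tilde P_\ell P_\ell^{-1/2}-I=\sum_i(\Theta_\ell(i,i)-1)f_if_i^T.
\]
The summands are independent and centered. They vanish if $\pi_\ell(i)=1$, and otherwise $|f_i|^2\le\pi_\ell(i)/\gamma$ by (S4). So each summand has norm at most $1/\gamma$, and so does the sum of their expected squares.

We use the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp}. For independent centered symmetric matrices of order $m$, with norms at most $\rho$ and with sum of expected squares of norm at most $\rho'$, the sum has norm at least $x$ with probability at most $2m\exp(-x^2/(2\rho'+2\rho x/3))$. Hence the first claim fails at scale $\ell$ with probability at most $2C_0Ne^{-\gamma/10}$.

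Let $\bar m_{\mathcal C}$ be the mean of $m_{\mathcal C}$. Since $\mathbb Ee^{m_{\mathcal C}}\le e^{2\bar m_{\mathcal C}}$, we have $m_{\mathcal C}\le2\bar m_{\mathcal C}+\gamma$ except with probability $e^{-\gamma}$. A cell holds at most $C_0\ell^D$ rows, so H\"older's inequality gives
\[
\bar m_{\mathcal C}^3\le\gamma^3\ell^{-2D}\Big(\sum_{i\in\mathcal C}\omega_i\Big)^3\le C_0^2\gamma^3\sum_{i\in\mathcal C}\omega_i^3.
\]
There are at most $N$ cells at each scale. A union bound over cells and scales completes the proof.
\end{proof}

From now on we assume \eqref{eq:good}. The sampled observations then screen almost as well as the full set.

\begin{lemma}\label{lem:decay}
Setting to zero the entries of $X_\ell$ at distance greater than $C\gamma^2\ell$ changes it by at most $e^{-\gamma}$ in the Frobenius norm.
\end{lemma}

\begin{proof}
Expanding $\tilde P_\ell^{-1}$ about $P_\ell^{-1}$ gives
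\[
\Lambda_\ell^{1/2}B\tilde P_\ell^{-1}B^T\Lambda_\ell^{1/2}=\sum_{j\ge0}Y_\ell\big((I-\Theta_\ell)Y_\ell\big)^j.
\]
By \eqref{eq:good}, the $j$th term has norm at most $2^{-j}$. Also $\|\Theta_\ell\|\le\ell^2\le N$. Thus (S3) and the triangle inequality bound the $(i,i')$ entry of that term by
\[
(CN^2)^{j+1}\exp(-\dist(i,i')/(C_0\ell)).
\]
Use the second bound for $j\le10\gamma$ and the first for larger $j$. Since $\gamma\ge\log(CN)$, the entries of the sum at distance greater than $C\gamma^2\ell$ are at most $3e^{-6\gamma}$. Multiplying on both sides by $\Theta_\ell^{1/2}$ and passing to the Frobenius norm costs a factor of at most $C_0N^2$.
\end{proof}

\subsection{Removing the Observations}

By \eqref{eq:mono}, $F_{2\ell}=G_\ell F_\ell$, where $G_\ell$ restricts a vector from $S_\ell$ to $S_{2\ell}$ and multiplies its entries by known numbers in $[0,1]$. At the last scale put $S_{2\ell_*}=\emptyset$ and $\tilde P_{2\ell_*}=P$. Define
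\[
E_\ell=(I-G_\ell^TG_\ell)^{1/2},\quad H_\ell=E_\ell X_\ell E_\ell,\quad Z_\ell=E_\ell(I-H_\ell)^{-1}E_\ell,\quad J_\ell=G_\ell(I+X_\ell Z_\ell).
\]
The matrix $E_\ell$ is diagonal, and $\tilde P_{2\ell}=\tilde P_\ell-F_\ell^TE_\ell^2F_\ell$. With $U_\ell=F_\ell\tilde P_\ell^{-1}$, the Woodbury identity gives $\tilde P_{2\ell}^{-1}=\tilde P_\ell^{-1}+U_\ell^TZ_\ell U_\ell$ and hence $U_{2\ell}=J_\ell U_\ell$. Together with Sylvester's determinant identity, this yields the exact formulas
\begin{align}
X_{2\ell}&=G_\ell(X_\ell+X_\ell Z_\ell X_\ell)G_\ell^T,\label{eq:recX}\\
\log\det P&=\log\det P_1+\sum_\ell\log\det(I-H_\ell),\label{eq:recdet}\\
P^{-1}&=P_1^{-1}+U_1^T\Omega_1U_1,\qquad\Omega_\ell=Z_\ell+J_\ell^T\Omega_{2\ell}J_\ell,\quad\Omega_{\ell_*}=Z_{\ell_*}.\label{eq:recinv}
\end{align}
For $\ell<\ell_*$, (S2) and \eqref{eq:good} give $\tilde P_{2\ell}\succeq\tilde P_\ell/(3C_0)$. At the last scale, $Z_{\ell_*}=I+F_{\ell_*}P^{-1}F_{\ell_*}^T$. Therefore
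\begin{equation}\label{eq:gap}
\|H_\ell\|\le1-\frac1{3C_0}\quad(\ell<\ell_*),\qquad\|Z_{\ell_*}\|\le\Xi^C.
\end{equation}
We evaluate these formulas with matrices of limited range.

\textit{Processing the first scale.} By (S1), symmetric scaling by the Cholesky factor of $\Delta$ turns $P_1$ into a matrix of range $C_0$ with spectrum in $[C_0^{-1},C_0]$. Taylor polynomials of degree $C\gamma$ for the inverse and the logarithm give $P_1^{-1}$, $U_1$ and $X_1$ as matrices of range $C\gamma$, and also give $\log\det P_1$. The errors are at most $\Xi^Ce^{-\gamma}$.

\textit{Processing scale $\ell<\ell_*$.} We hold a symmetric approximation of $X_\ell$ of range $C\gamma^2\ell$. We replace $(I-H_\ell)^{-1}$ and $\log(I-H_\ell)$ by their Taylor polynomials of degree $C\gamma$. This gives $Z_\ell$, $J_\ell$ and the right side of \eqref{eq:recX} as matrices of range $C\gamma^3\ell$. The trace of the logarithm gives the term in \eqref{eq:recdet}. We then truncate $X_{2\ell}$ to the range in Lemma~\ref{lem:decay}.

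\textit{Processing the last scale.} There are now at most two cells along each spatial axis. After ordering the cells by time, the approximation of $I-X_{\ell_*}$ is block banded. In the stationary case it has a bounded number of blocks. We compute its block Cholesky factorization, which gives its determinant and lets us apply its inverse. The recurrences of \cite{ET} give the entries of the inverse in any block band containing that of the matrix, at the cost of a factorization with that band.

\textit{Solves and selected inversion.} To apply $P^{-1}$ to $g$, we use \eqref{eq:recinv} in one upward and one downward pass. To obtain its diagonal, we need the entries of $\Omega_1$ only up to distance $\rho_1=C\gamma$. The entries of $\Omega_\ell$ up to distance $\rho_\ell$ depend only on those of $\Omega_{2\ell}$ up to distance $\rho_{2\ell}=\rho_\ell+C\gamma^3\ell$. Hence $\rho_\ell\le C\gamma^3\ell$ at all scales, and a downward pass computes all the required entries.

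\textit{Error propagation.} Let $e_\ell$ be the Frobenius error in $X_\ell$, and let $\ell<\ell_*$. As long as $e_\ell\le1/(6C_0)$, the computed $H_\ell$ has norm at most $1-1/(6C_0)$. The resolvent identity then bounds the Frobenius errors in $Z_\ell$, $J_\ell$ and \eqref{eq:recX} by $C(e_\ell+Ne^{-\gamma})$. The error in $\log\det(I-H_\ell)$ is at most $N$ times this bound. Truncation is a contraction in the Frobenius norm, so Lemma~\ref{lem:decay} gives
\[
e_{2\ell}\le C(e_\ell+Ne^{-\gamma}).
\]
There are $O(\log N)$ scales, so $e_\ell\le\Xi^Ce^{-\gamma}$ throughout. By \eqref{eq:gap}, the matrix factored at the last scale is positive definite, and that step multiplies errors by at most $\Xi^C$. Since $\|J_\ell\|\le C$, the same factor bounds the amplification in \eqref{eq:recinv}. All final errors are at most $\Xi^Ce^{-\gamma}$, which is at most $\epsilon$ when $C_*$ is large.

\textit{Asymptotic complexity.} Consider two matrices indexed by subsets of $S_\ell$, of range $\rho\ell$ with $\rho\ge1$. Their product costs $O(m_{\mathcal C}m_{\mathcal C'}m_{\mathcal C''})$ for each triple of cells within distance $O(\rho\ell)$. By the arithmetic-geometric mean inequality and \eqref{eq:good}, the total is at most
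\[
C\rho^{2D}\sum_{\mathcal C}(1+m_{\mathcal C}^3)\le C\rho^{2D}\gamma^3\Wk_0.
\]
The same count applies to the banded computations at the last scale. Each scale uses $O(\gamma)$ such operations, with $\rho\le C\gamma^3$. This proves Theorem~\ref{thm:alg}. \qed

\section{A Screening Chain for Transport Models}\label{sec:pde}

In this section, constants depend only on $\Gamma,s,q$, and $\|\cdot\|$ is the unweighted Euclidean norm. For a scale $1\le\ell\le M$ define
\[
\mu=\frac1\ell+\frac k{\ell^2},\qquad|f|_\ell^2=\sum_{|\beta|\le s}\ell^{2|\beta|-2s}\|\partial^\beta f\|^2,\qquad\En(w)=\|Lw\|+\mu\|w\|.
\]
The number $\mu$ bounds, up to a constant, the rate at which transport and diffusion cross a distance $\ell$. We repeatedly use
\begin{equation}\label{eq:scales}
h\le1/\ell\le\mu,\qquad k/\ell\le\sqrt{k\mu},\qquad kh^2\le\mu,\qquad kh^3\le\mu^2.
\end{equation}

The rows of $B$ are the components, at every node $x$, of the following two families:
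\begin{equation}\label{eq:rows}
\begin{aligned}
&(\partial^\beta Lu)(x),&&|\beta|<s,&&\text{with precision }\ell^{2|\beta|-2s},\\
&(\partial^\beta u)(x),&&|\beta|\le s,&&\text{with precision }\mu^2\ell^{2|\beta|-2s}.
\end{aligned}
\end{equation}
The precisions are the entries of $\Lambda_\ell$. The first family observes the source and shortens its correlation length. The second observes the state and limits how far dependence is transported.

Put $\omega(x)=\Pe^2$ in the time-dependent case and $\omega(x)=\Pe^2(|v(x)|+\kappa+h)^{-d/3}$ in the stationary case. Then $\omega(x)\ge1/C$ and $\sum_x\omega(x)^3=\Wk$.

\begin{proposition}\label{prop:chain}
Assume (A1) and (A2), and let $L$ be invertible. For every $\Psi\succeq0$ of range $0$, the rows \eqref{eq:rows} form a screening chain for $P=Q+\Psi$. Its constant depends only on $\Gamma,s,q$, and the rows at $x$ have weight $C\omega(x)\log M$. The same holds for $P=(Q\oplus Q')+\Psi$, where $Q$ and $Q'$ come from two such models on the same grid and each contributes its own rows.
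\end{proposition}

The constants do not depend on $\Psi$, which will represent the actual observations. Write
\[
P_\ell=R^TR+\Psi,\qquad Ru=\big(W^{1/2}\mathcal DLu,\ \Lambda_\ell^{1/2}Bu\big).
\]
By (A2) and \eqref{eq:rows},
\begin{equation}\label{eq:Rnorm}
C^{-1}\|Ru\|\le|Lu|_\ell+\mu|u|_\ell\le C\|Ru\|.
\end{equation}

\subsection{Energy Estimates}

\begin{lemma}\label{lem:energy}
Every grid function $w$ satisfies
\begin{equation}\label{eq:energy}
\sqrt{k\mu}\,\|\nabla w\|+k\|\nabla^2w\|\le C\En(w).
\end{equation}
In the time-dependent case, for every $t$,
\begin{equation}\label{eq:slice}
\mu\|w(t)\|^2+k\|\nabla w(t)\|^2\le C\En(w)^2.
\end{equation}
\end{lemma}

\begin{proof}
Since $A_j$ is symmetric and $\delta_j$ is skew-symmetric, the symmetric part of $A_j\delta_j$ is $\frac12[A_j,\delta_j]$, which has norm $O(h)$. Summing over times up to $t$ therefore gives
\begin{equation}\label{eq:acc}
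\tfrac12\|w(t)\|^2+\Gamma^{-1}k\|\nabla w\|_{\le t}^2\le\langle Lw,w\rangle_{\le t}+Ch\|w\|^2.
\end{equation}
In the stationary case the first term and the subscripts are omitted. Write $\En=\En(w)$. The right side is at most $C\En^2/\mu$, which bounds the first terms of \eqref{eq:energy} and \eqref{eq:slice}.

Next apply \eqref{eq:acc} to $\partial_mw$, for a spatial direction $m$. We have
\[
L\partial_mw=\partial_mLw-\sum_j(\partial_mA_j)\tau_m\delta_jw-k\sum_{i,j}\partial_i^T(\partial_ma_{ij})\tau_m\partial_jw-h(\partial_mc)\tau_mw.
\]
After summation by parts in space, the right side of \eqref{eq:acc} is at most
\[
C\big((\|Lw\|+kh\|\nabla w\|)\|\nabla^2w\|+h\|\nabla w\|^2+h^3\|w\|^2\big).
\]
By \eqref{eq:scales} and the gradient bound just proved, this is at most $C(\En\|\nabla^2w\|+\En^2/k)$. Taking $t=T$ and summing over $m$ gives $k\|\nabla^2w\|\le C\En$. For arbitrary $t$ we then obtain $\|\nabla w(t)\|^2\le C\En^2/k$.
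\end{proof}

\begin{lemma}\label{lem:comm}
For $|\beta|\le s$, we have $\ell^{|\beta|-s}\En(\partial^\beta u)\le C\|Ru\|$.
\end{lemma}

\begin{proof}
By \eqref{eq:Rnorm}, it suffices to bound $\ell^{|\beta|-s}\|[L,\partial^\beta]u\|$. We use induction on $|\beta|$; the commutator vanishes for $\beta=0$. The discrete Leibniz rule is
\[
\partial^\beta(fg)=\sum_{\alpha\le\beta}\binom\beta\alpha(\partial^{\beta-\alpha}f)\,\tau^{\beta-\alpha}\partial^\alpha g.
\]
Each difference that falls on a coefficient contributes a factor $h\le1/\ell$. Hence
\[
\ell^{|\beta|-s}\|[L,\partial^\beta]u\|\le C\sum_{|\alpha|<|\beta|}\ell^{|\alpha|-s}\Big(\|\nabla\partial^\alpha u\|+k\|\nabla^2\partial^\alpha u\|+\frac k\ell\|\nabla\partial^\alpha u\|+h\|\partial^\alpha u\|\Big).
\]
Because $|\alpha|+1\le s$, the first term contributes at most $C\ell^{-1}|u|_\ell\le C\mu|u|_\ell$. By Lemma~\ref{lem:energy} and \eqref{eq:scales}, the other terms contribute at most $C\ell^{|\alpha|-s}\En(\partial^\alpha u)$, to which the induction hypothesis applies.
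\end{proof}

\subsection{Exponential Weights}

For a function $\varphi$ on $\X$ and a matrix $A$ whose rows and columns are attached to nodes, write $A_\varphi=e^\varphi Ae^{-\varphi}$. We use the weights
\begin{equation}\label{eq:phi}
\varphi=\pm\eta\,\frac t\ell\qquad\text{or}\qquad\varphi=\pm\eta\,\frac M\ell\sin\frac{2\pi(x_j-x_*)}M,\quad x_*\in\R.
\end{equation}

\begin{lemma}\label{lem:weight}
There is a constant $\eta>0$ such that $\|(R_\varphi-R)u\|\le\frac18\|Ru\|$ for all $u$ and all $\varphi$ in \eqref{eq:phi}.
\end{lemma}

\begin{proof}
Let $\eta\le1$. Conjugating $\partial_0$, $\partial_j$ or $\partial_j^T$ adds a shift multiplied by a function $f$ with $|\partial^\alpha f|\le C\eta\ell^{-1-|\alpha|}$ for $|\alpha|\le s+1$. Shifts commute with spatial differences and do not increase norms. The Leibniz rule therefore gives, for $|\beta|\le s$,
\[
\ell^{|\beta|-s}\|((\partial^\beta)_\varphi-\partial^\beta)g\|\le C\eta|g|_\ell.
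\]
In the same way, $L_\varphi-L$ is a bounded number of terms of two kinds. The first is a shift with a coefficient of size $O(\eta\mu)$. The second is a shifted first spatial difference with a coefficient of size $O(\eta k/\ell)$. By (A1), each of up to $s$ further differences of these coefficients gains a factor $1/\ell$. Thus
\[
|(L_\varphi-L)u|_\ell\le C\eta\Big(\mu|u|_\ell+\frac k\ell|\nabla u|_\ell\Big)\le C\eta\|Ru\|,
\]
where the last step uses \eqref{eq:scales} and Lemmas~\ref{lem:energy} and \ref{lem:comm}. Finally,
\[
(\partial^\beta L)_\varphi-\partial^\beta L=((\partial^\beta)_\varphi-\partial^\beta)L_\varphi+\partial^\beta(L_\varphi-L),
\]
and $W$ and $\Lambda_\ell$ commute with $e^\varphi$. Since $h^{s-|\beta|}\le\ell^{|\beta|-s}$, these bounds give $\|(R_\varphi-R)u\|\le C\eta\|Ru\|$. Choose $\eta$ small.
\end{proof}

\subsection{Pointwise Estimates}

We need two standard discrete Sobolev inequalities:
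\begin{align}
|f(x)|^2&\le C\log M\,(\|\nabla f\|^2+h^2\|f\|^2)&&\text{on }(\mathbb Z/M\mathbb Z)^2,\label{eq:sob1}\\
|f(x)|^2&\le Cb^{-d}(\|f\|^2+b^4\|\nabla^2f\|^2)&&\text{on }(\mathbb Z/M\mathbb Z)^d,\quad d\le3,\ 0<b\le M.\label{eq:sob2}
\end{align}
Both follow from the Cauchy--Schwarz inequality in the Fourier basis. Indeed, summing over the grid frequencies in $(-\pi,\pi]^d$ gives $M^{-2}\sum_\xi(h^2+|\xi|^2)^{-1}\le C\log M$ for $d=2$, and $M^{-d}\sum_\xi(1+b^4|\xi|^4)^{-1}\le Cb^{-d}$.

\begin{lemma}\label{lem:point}
For every $w$ and every node $x$,
\[
\mu^2|w(x)|^2\le C\,\omega(x)\,\ell^{-2D/3}\log M\;\En(w)^2.
\]
\end{lemma}

\begin{proof}
Suppose first that $k<1$. Replacing $k$ by $1$ changes $\mu$ by at most a factor of two. It changes $Lw$ by at most $C(\|\nabla^2w\|+h\|\nabla w\|)\le C\En(w)/k$, by \eqref{eq:energy}. Since $\Pe=1/k$, the claim follows from the case $k=1$. We may therefore assume $k\ge1$, so that $\Pe=1$.

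Let $b=\sqrt{k/\mu}\le\ell$. Apply \eqref{eq:sob2}, on the time slice through $x$ if there is one, together with \eqref{eq:energy}. This gives
\begin{equation}\label{eq:iso}
\mu^2|w(x)|^2\le Cb^{-d}\En(w)^2.
\end{equation}
If $k\ge\ell$, then $b^2\ge\ell^2/2$. Since $d\ge2D/3$, the claim follows.

It remains to treat $1\le k<\ell$, where $\mu\le2/\ell$. In the time-dependent case, \eqref{eq:sob1}, \eqref{eq:slice} and $kh^2\le\mu$ give
\[
\mu^2|w(x)|^2\le C\,\frac{\mu^2}k\log M\;\En(w)^2\le C\ell^{-2}\log M\;\En(w)^2.
\]
This is the claim for $D=3$. In the stationary case a direction transversal to the flow plays the role of the time slice; the proof is in Appendix~\ref{app:stat}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
The ranges in (S1) are bounded in terms of $s$. At $\ell=1$ we have $\mu=1+k$ and $\|L\|\le C\mu$. By \eqref{eq:Rnorm} we may take $\Delta=(1+k)^2I+\Psi$. When $\ell$ doubles, each precision in \eqref{eq:rows} is multiplied by a factor in $[2^{-2s-4},1/4]$. This proves (S2).

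For (S3), note that $\Psi$ commutes with $e^\varphi$ and that $\|Ru\|^2\le u^TP_\ell u$. Lemma~\ref{lem:weight} gives
\[
(P_\ell)_\varphi=R_{-\varphi}^TR_\varphi+\Psi=P_\ell^{1/2}(I+A)P_\ell^{1/2},\qquad\|A\|\le\tfrac28+\tfrac1{64}<\tfrac12.
\]
Consequently
\[
\|(RP_\ell^{-1}R^T)_\varphi\|=\|R_\varphi\,((P_\ell)_\varphi)^{-1}R_{-\varphi}^T\|\le2(9/8)^2<3.
\]
The matrix $Y_\ell$ is a principal submatrix of $RP_\ell^{-1}R^T$. For any two nodes, some weight in \eqref{eq:phi} satisfies $\varphi(x)-\varphi(x')\ge\eta\dist(x,x')/\ell$. To see this, use the coordinate in which the nodes are farthest apart, and take $x_*$ to be their midpoint if that coordinate is spatial. Hence $|Y_\ell(i,i')|\le3e^{-\eta\dist(i,i')/\ell}$.

For (S4), we use
\[
Y_\ell(i,i)=\sup_{u\ne0}\frac{|(\Lambda_\ell^{1/2}Bu)_i|^2}{u^TP_\ell u}\le\sup_{u\ne0}\frac{|(\Lambda_\ell^{1/2}Bu)_i|^2}{\|Ru\|^2}.
\]
For the first family in \eqref{eq:rows}, apply \eqref{eq:sob1} on a spatial plane through $x$. Since $|\beta|<s$,
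\[
\ell^{2|\beta|-2s}|\partial^\beta Lu(x)|^2\le C\ell^{-2}\log M\,|Lu|_\ell^2\le C\ell^{-2D/3}\log M\,\|Ru\|^2.
\]
For the second family, apply Lemma~\ref{lem:point} to $w=\partial^\beta u$ and then use Lemma~\ref{lem:comm}.

For two models, replace $R$ by $R\oplus R'$. Every estimate on $R$ holds block by block. We used only that $\Psi$ is positive semidefinite and has range $0$, so it may couple the two blocks.
\end{proof}

\section{Gaussian Likelihood, Score Equations and Information Matrices}\label{sec:like}

We now prove Theorem~\ref{thm:main}. Replacing $u$ by $u/\sigma$ and $\Phi$ by $\sigma\Phi$, we may take $\sigma=1$. This changes norms and tolerances only by powers of $\Xi$.

\subsection{Gaussian Likelihood and Kriging}

Let $\Psi=\Phi^T\Sigma^{-1}\Phi$, $P=Q+\Psi$ and $g=\Phi^T\Sigma^{-1}y$. By (A3), $\Psi$ has range $0$. The standard Gaussian identities are
\begin{gather*}
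\log\det K=\log\det\Sigma+\log\det P-\log\det Q,\\
y^TK^{-1}y=y^T\Sigma^{-1}y-g^TP^{-1}g,\qquad u\mid y\sim\mathcal N(P^{-1}g,P^{-1}).
\end{gather*}
Since $Q_z\succeq\Gamma^{-1}h^{2s}I$, we have $\|P^{-1}\|\le\|Q^{-1}\|\le\Xi^C$. Since $k\le\Gamma M$, we also have $\|\Lambda_1^{1/2}B\|\le\Xi^C$. Proposition~\ref{prop:chain} provides screening chains for both $P$ and $Q$, with $\Wk_0\le C\Wk\log^3M$. Two applications of Theorem~\ref{thm:alg} with tolerance $\epsilon\,\Xi^{-C}$ prove part (i).

\subsection{Score Equations and Fisher Information Matrix}

The Fisher information can be obtained from determinants of the same kind. Define
\[
f(\theta,\theta')=\log\det\big(K(\theta)+K(\theta')\big).
\]
Differentiating once in each argument gives
\begin{equation}\label{eq:fisher}
\frac{\partial^2f}{\partial\theta_i\,\partial\theta'_j}(\theta,\theta)=-\tr\Big((2K)^{-1}\frac{\partial K}{\partial\theta_i}(2K)^{-1}\frac{\partial K}{\partial\theta_j}\Big)=-\frac12\mathcal I_{ij}(\theta).
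\end{equation}
The matrix $K(\theta)+K(\theta')$ is the covariance of noisy nodal observations of the sum of two independent fields. Their joint precision is $Q(\theta)\oplus Q(\theta')$. By the last assertion of Proposition~\ref{prop:chain}, we can evaluate $f$ at the same cost as $\mathcal L$.

Under the hypotheses of part (ii), $\|K^{-1}\|\le\Xi$, and the derivatives of $K$ up to order three are bounded by $\Xi^C$. The derivatives of $\mathcal L$ and $f$ up to order three therefore satisfy a bound of the same form. Take forward differences with step $\delta=\epsilon\,\Xi^{-C'}$, with $C'$ large, and evaluate the functions with tolerance $\delta^3$. This gives the scores and \eqref{eq:fisher} with error at most $\Xi^C\delta\le\epsilon$.

There are $O(p^2)$ evaluations. Each fails with probability at most $\delta^3$, so all succeed with probability at least $1-\epsilon$. Since $\log(1/\delta)=O(\log(\Xi/\epsilon))$, the cost is as stated. This completes the proof of Theorem~\ref{thm:main}. \qed

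\section{Discussion}\label{sec:disc}

Small off-diagonal ranks are not necessary for quasilinear likelihood computation. It is enough that the number of observations needed to screen a cell be about the cube root of its volume. For the viscous transport and wave models of Section~\ref{sec:model}, energy estimates give this count, and the actual observations can only reduce it. With a bounded mesh P\'eclet number and polynomial conditioning, one obtains the likelihood and the Kalman smoother's means and variances on an $M\times M$ grid with $T$ steps in $TM^2\,\mathrm{polylog}(TM/\epsilon)$ operations.

The result is a complexity bound in exact arithmetic. The power of the logarithm is large, and we make no claim about practical running time. Unlike the method of \cite{CA}, the algorithm uses the sparse discretization itself, and not only products with the covariance.

The proof does not cover physical boundary conditions such as the Neumann condition in \cite{CA}, observations between nodes, or sources of fractional order. It also does not cover time-dependent problems in three space dimensions. The cost bound grows polynomially with the mesh P\'eclet number, so it is not uniform in the inviscid limit on a fixed grid. Theorem~\ref{thm:alg} is independent of the equation, however. Any further model on these grids can be treated by verifying Definition~\ref{def:chain}.

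\appendix

\section{Motivating Example for Rank Growth}\label{app:rank}

Standard arguments show that off-diagonal ranks grow polynomially even for the simplest model in Theorem~\ref{thm:main}. Take the time-dependent case with $T=M$ even, $q=1$, $s=0$, $\kappa=h$, $A_j=c=0$, $\sigma=1$, and with $(a_{ij})$, $W$ and $\Phi$ equal to identity matrices. Then $N=M^3$, and the off-diagonal blocks of $K$ are those of $Q^{-1}$.

\textit{HODLR blocks, in any ordering.} Split $\X$ into two halves $I$ and $J$. By the edge-isoperimetric inequality for the grid, at least $M^2/C$ pairs of nearest neighbors are separated. The matrix $Q=L^TL$ has range two and norm at most $100$. Its nearest-neighbor entries are $-10$ in space and $-5$ in time. Choosing well-separated pairs, we find a diagonal submatrix of $Q_{IJ}$ of order $M^2/C$ whose diagonal entries have modulus at least five. Now
\[
Q_{IJ}=-Q_{II}K_{IJ}\big((Q^{-1})_{JJ}\big)^{-1},
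\]
and both outer factors have norm at most $\|Q\|$. So $K_{IJ}$ has at least $N^{2/3}/C$ singular values larger than $1/C$.

\textit{Well-separated blocks.} The time slices $t=M/2$ and $t=M$ are separated by their diameter. The block of $K$ between them is diagonal in the Fourier basis. Its eigenvalues are
\[
(1+\lambda)^{-M/2}\sum_{i=1}^{M/2}(1+\lambda)^{-2i},
\]
where $\lambda$ runs over the eigenvalues of $\sum_j\partial_j^T\partial_j$. At least $M/C$ of these satisfy $\lambda\le1/M$. So this block has at least $N^{1/3}/C$ singular values larger than $M/C$.

\section{The Pointwise Estimate in the Stationary Case}\label{app:stat}

We complete the proof of Lemma~\ref{lem:point}. Recall that $1\le k<\ell$ and $\mu\le2/\ell$. Thus $\kappa\ge h$ and $b^2=k/\mu\ge k\ell/2$. Write $\En=\En(w)$. Fix the node $x$, and let $V=\max_j|v_j(x)|$, attained at $j=1$, say.

Let $r=VM/C_1$. We choose the constant $C_1$ so large that $r\le M/8$ and $|v-v(x)|\le V/2$ within distance $2r$ of $x$.

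\textit{Slow flow.} Suppose that $V\le\kappa$ or $r\le b+4$. Then $V+\kappa\le C(\kappa+bh)$, and so
\[
(V+\kappa)\ell^2\le C(k\ell+b\ell)\le Cb^3.
\]
Hence $b^{-d}\le C(V+\kappa)^{-d/3}\ell^{-2d/3}$, and \eqref{eq:iso} proves the claim.

\textit{Fast flow.} Now suppose that $V>\kappa$ and $r>b+4$. Choose a cutoff $0\le\chi\le1$, supported within distance $r$ of $x$, with $\chi(x)=1$, $|\nabla\chi|\le C/r$ and $|\nabla^2\chi|\le C/r^2$. Then
\[
\|[L,\chi]w\|\le C\Big(\frac Vr+\frac k{r^2}\Big)\|w\|+C\frac kr\|\nabla w\|\le C\En.
\]
Here we used \eqref{eq:energy} together with $V/r\le C\mu$, $k/r^2\le\mu$ and $k/r\le\sqrt{k\mu}$. So $f=\chi w$ satisfies $\En(f)\le C\En$. Let $\mathcal A=\sum_jv_j\delta_j$. Subtracting the diffusion and reaction terms from $Lf$ and using \eqref{eq:energy} gives $\|\mathcal Af\|\le C\En$.

Let $\Pi$ be the grid hyperplane through $x$ normal to $e_1$. Within distance $2r$ of $x$, let $\mathbf 1_-$ be the indicator of the nodes whose first coordinate is at most that of $x$. For $g$ supported within distance $r+1$ of $x$, summation by parts gives
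\[
\langle\mathcal Ag,\mathbf 1_-g\rangle=\frac12\sum_{x'\in\Pi}v_1(x')\,g(x')\cdot g(x'+e_1)+O(h\|g\|^2).
\]
On the support of $g$, the component $v_1$ has constant sign and modulus in $[V/2,3V/2]$. Also $g(x')\cdot g(x'+e_1)\ge\frac12|g(x')|^2-\frac12|\partial_1g(x')|^2$. Since $V\le C$, it follows that
\begin{equation}\label{eq:trace}
V\|g\|_\Pi^2\le C\big(|\langle\mathcal Ag,\mathbf 1_-g\rangle|+h\|g\|^2+\|\nabla g\|^2\big).
\end{equation}

We apply \eqref{eq:trace} to $g=f$ and to $g=\partial_if$ with $i\ne1$. In the second case $\partial_i$ commutes with $\mathbf 1_-$, so
\[
|\langle\mathcal A\partial_if,\mathbf 1_-\partial_if\rangle|\le\|\mathcal Af\|\,\|\nabla^2f\|+Ch\|\nabla f\|^2.
\]
Using \eqref{eq:energy}, $h\le\mu$ and $k\ge1$, we obtain
\[
\|f\|_\Pi^2\le\frac{C\En^2}{V\mu},\qquad\|\partial_if\|_\Pi^2\le\frac{C\En^2}{Vk}\quad(i\ne1).
\]

If $d=3$, apply \eqref{eq:sob1} on $\Pi$ and use $kh^2\le\mu$. This gives
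\[
\mu^2|w(x)|^2\le CV^{-1}\ell^{-2}\log M\;\En^2,
\]
which is the claim.

If $d=2$, then $\Pi$ is a cycle on which $f$ has a zero, so $|f(x)|^2\le2\|f\|_\Pi\|\partial_2f\|_\Pi$. Hence $\mu^2|w(x)|^2\le CV^{-1}\ell^{-3/2}\En^2$. By \eqref{eq:iso}, the same quantity is at most $C\ell^{-1}\En^2$. The geometric mean of these two bounds with weights $2/3$ and $1/3$ is $CV^{-2/3}\ell^{-4/3}\En^2$, which is the claim. \qed

\end{document}
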